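# Real Probability-one Homotopies and the Degree of the Optimal Projection Equations for Model Order Reduction

Claude

*Autonomous unpublished manuscript*

*A boundedness theorem and a multivariable index theorem are proved for real homotopies in H² optimal model order reduction.*

**Key Words**—Globally convergent homotopy; H² optimal model order reduction; index theorem; Morse inequalities; optimal projection equations; probability-one homotopy.

**Abstract**—The convergence theory of homotopies for H² model reduction has lacked a boundedness theorem in real arithmetic. This paper proves one and computes the topological degree of the problem. Let $n$ be the plant order, $r<n$ the reduced order, and $m$ the smaller of the numbers of inputs and outputs, with $n\ge r+m-1$. For almost every nonsquare plant, the optimal projection equations have at least $\binom{r+m-1}{r}$ real, stable, minimal solutions. Their signed count $\chi$ is zero if $r$ is odd and $m$ is even, and is otherwise an explicit positive binomial coefficient. For these plants a real homotopy with explicit start points has a bounded zero set and, with probability one, reaches at least $\chi$ distinct solutions. For square plants the count is corrected by right half plane zeros of lower-order errors, and it can vanish even for scalar plants. These results extend the scalar index theorem of Baratchart and Olivi to multivariable systems.

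## 1. INTRODUCTION

The stationary points of the H² model reduction problem are the solutions of the optimal projection equations ((Wilson, 1970), (Hyland and Bernstein, 1985)). Homotopy algorithms in real arithmetic have solved these equations successfully ((Žigić *et al.*, 1993), (Ge *et al.*, 1994)). To prove that such an algorithm converges, probability-one homotopy theory (Chow *et al.*, 1978) needs transversality and a bounded zero set.

Wang, Bernstein, and Watson (Wang *et al.*, preprint) studied transversality for several homotopy maps and gave counterexamples to boundedness. They recovered boundedness in complex projective space, where an endpoint need not be real, stable, or of the required order. Their conclusion that real arithmetic suffices rested on computational experience. More recently, for single-input single-output plants, the complex solutions have been counted (Lagauw *et al.*, 2026) and computed by homotopy (Plestenjak and Vermeersch, 2026). A complex count does not reveal how many solutions are real and stable, or whether real curves lead to them.

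The closest earlier result is the index theorem for scalar rational approximation ((Baratchart and Olivi, 1988), (Baratchart *et al.*, 1992)). It states that generically the critical points, including certain nonminimal ones, have signed count one. It underlies uniqueness theorems such as that of (Baratchart and Wielonsky, 1993). For matrix functions, the parameter manifold and the critical points were studied in (Alpay *et al.*, 1994) and (Baratchart and Olivi, 1998), but no index theorem appears to be known.

The present paper proves the multivariable index theorem, in the stronger form of Morse relations, together with the boundedness theorem that real homotopies require. Transposing the plant if necessary, let it have $m$ inputs and $l\ge m$ outputs. Let its order $n$ satisfy $n>r$ and $n\ge r+m-1$, and put

$$N=\binom{r+m-1}{r},\qquad
\chi=\begin{cases}0,& r\text{ odd and }m\text{ even},\\[2pt] \dbinom{\lfloor (r+m-1)/2\rfloor}{\lfloor r/2\rfloor},&\text{otherwise.}\end{cases}\tag{1.1}$$

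For almost every plant with $m<l$, three statements are proved.

1) There are at least $N$ real, stable, minimal stationary models of order $r$, and their signed count is $\chi$. The bound $N$ is attained on an open set of plants when $n,l\ge rm$.

2) An explicit real homotopy has a compact zero set. With probability one, at least $\chi$ of its curves have finite length and end at distinct stationary models of order $r$.

3) The start points of every homotopy for these equations with a compact zero set have signed count $\chi$. The usual theory, with its single start point, can therefore apply only if $\chi=1$.

For example, almost every plant with three inputs, four outputs, and at least twelve states has at least 66 stationary models of order ten, and the homotopy finds at least six of them.

For almost every square plant the homotopy is still bounded, but its endpoints may be nonminimal. The index theorem accounts for these points exactly. It shows that there are at least $m$ minimal solutions, so that uniqueness fails for almost every plant with $m\ge2$. The results concern stationary models. No claim is made that an endpoint is a minimizer, and the cost of curve tracking is not estimated.

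The paper is organized as follows. Section 2 states the problem and identifies a generic class of plants. Section 3 describes the critical points in input normal form. Boundedness is proved in Section 4 and the index theorem in Section 5. Section 6 establishes the convergence of the real homotopy and the obstruction to stronger guarantees. Conclusions are drawn in Section 7.

## 2. H² OPTIMAL MODEL ORDER REDUCTION

A *plant* is a triple $(A,B,C)$ with $A\in\mathbf R^{n\times n}$ asymptotically stable, $B\in\mathbf R^{n\times m}$, and $C\in\mathbf R^{l\times n}$. Its transfer matrix is $G(s)=C(sI-A)^{-1}B$. Positive definite noise and output weights are absorbed into $B$ and $C$. Since transposition preserves the H² norm, $m\le l$ is assumed throughout. "Almost every" refers to Lebesgue measure, and $|\cdot|$ is the Frobenius norm. The reduced order $r$, $1\le r<n$, is fixed.

Let $\Sigma_j$ be the manifold of real, stable, strictly proper $l\times m$ transfer matrices of McMillan degree exactly $j$. A *stationary model of order $j$* is a critical point on $\Sigma_j$ of

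$$J(G_1)=\|G-G_1\|_{H^2}^2 .$$

The set of these is denoted by $\mathcal S_j$. A stationary model is *nondegenerate* if its Hessian is nonsingular, and its *index*, $\operatorname{ind}G_1$, is the number of negative eigenvalues of the Hessian. The set $\mathcal S_0$ consists of the zero model, which has index zero.

### 2.1. The optimal projection equations

Let $(A_1,B_1,C_1)$ be a minimal realization of $G_1\in\Sigma_j$, with controllability and observability gramians $Q$ and $P$. Define $X$ and $Y$ by

$$AX+XA_1^T+BB_1^T=0,\qquad A^TY+YA_1+C^TC_1=0. \tag{2.1}$$

The gradients of $J$ with respect to $A_1,B_1,C_1$ are $2(PQ-Y^TX)$, $2(PB_1-Y^TB)$, and $2(C_1Q-CX)$ (Wilson, 1970). With $W_1=XQ^{-1}$ and $U_1=P^{-1}Y^T$, stationarity therefore reads

$$U_1W_1=I,\qquad U_1B=B_1,\qquad CW_1=C_1, \tag{2.2}$$

and $\tau=W_1U_1$ is the optimal projection. The next lemma is the block form of the equations of (Hyland and Bernstein, 1985); see also (Van Dooren *et al.*, 2008).

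**Lemma 2.1.** $G_1$ is stationary if and only if, in some basis of the state space,

$$A=\begin{pmatrix}A_1&-P^{-1}C_1^TC_2\\-B_2B_1^TQ^{-1}&A_2\end{pmatrix},\quad B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\quad C=(C_1\ \ C_2). \tag{2.3}$$

*Proof.* Given (2.2), choose a basis in which $W_1^T=U_1=(I\ \ 0)$. Then $X^T=(Q\ \ 0)$ and $Y^T=(P\ \ 0)$, and the block rows of (2.1), together with the Lyapunov equations for $Q$ and $P$, give (2.3). Conversely, under (2.3) these $X$ and $Y$ solve (2.1), and (2.2) follows. Q. E. D.

Block inversion in (2.3) gives

$$G-G_1=\Theta_{\rm out}\,E\,\Theta_{\rm in},\qquad E(s)=C_2\Delta(s)^{-1}B_2, \tag{2.4}$$

where

$$\Theta_{\rm out}=I-C_1(sI-A_1)^{-1}P^{-1}C_1^T,\qquad \Theta_{\rm in}=I-B_1^TQ^{-1}(sI-A_1)^{-1}B_1$$

are the inner functions of the pairs $(C_1,A_1)$ and $(A_1,B_1)$, and

$$\Delta(s)=sI-A_2-B_2\big[B_1^TQ^{-1}(sI-A_1)^{-1}P^{-1}C_1^T\big]C_2 . \tag{2.5}$$

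Since $\det\Delta=\det(sI-A)/\det(sI-A_1)$, the matrix $\Delta(s)$ is invertible for $\operatorname{Re}s\ge0$. A point of the open right half plane at which $\operatorname{rank}E(s)<m$ will be called a *free zero* of $G_1$.

### 2.2. Regular plants

**Definition 2.2.** A plant is *regular* if the following hold.

(R1) Every stationary model of order at most $r$ is nondegenerate.

(R2) For every stationary model of order less than $r$, the matrix $(1+s)E(s)$ has rank $m$ on the imaginary axis and at infinity.

(R3) If $m<l$, no stationary model of order less than $r$ has a free zero. If $m=l$, the free zeros of each such model are simple zeros of $\det E$, and none is an eigenvalue of $-A_1$.

**Theorem 2.3.** If $n\ge r+m-1$, then almost every plant is regular.

*Proof.* Fix $j\le r$. Let $\mathcal I_j$ be the set of all $(A,B,C,\tau)$ such that $\tau$ is a projection of rank $j$ and the plant has the form (2.3), with $(A_1,B_1,C_1)$ stable and minimal, in a basis in which $\tau=\operatorname{diag}(I,0)$. Locally this basis can be chosen smoothly in $\tau$. Then $\tau$, $(A_1,B_1,C_1)$, and $(A_2,B_2,C_2)$ are independent coordinates, subject only to open conditions. Hence $\mathcal I_j$ is a manifold of dimension

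$$2j(n-j)+j^2+(n-j)^2+n(m+l)=n^2+n(m+l).$$

This is also the dimension of the space of plants. The map $\pi$ that forgets $\tau$ therefore takes null sets to null sets. By Sard's theorem its critical values form a null set.

Suppose that a stationary model is degenerate. Take a curve of minimal realizations through it whose transfer matrix $G_1(t)$ has a nonzero null vector of the Hessian as its initial velocity. Then (2.2) holds up to $O(t^2)$. Use a basis, smooth in $t$, consisting of the columns of $W_1(t)$ followed by a basis of $\ker U_1(t)$. The calculation in Lemma 2.1 shows that (2.3) holds up to $O(t^2)$. Dropping these terms produces a curve in $\mathcal I_j$ along which the plant has zero initial velocity and the model does not. So the plant is a critical value of $\pi$. This proves (R1) for almost every plant.

Now let $j<r$, so that $n-j\ge m$. It suffices to show that, for fixed $(A_1,B_1,C_1)$, the conditions in (R2) and (R3) hold for almost every $(A_2,B_2,C_2)$. For almost every $(B_2,C_2)$, the matrix $C_2$ has full rank and $C_2B_2=\lim_{s\to\infty}sE(s)$ has rank $m$. Fix such a pair, and choose state and output bases in which

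$$B_2=\begin{pmatrix}I_m\\0\end{pmatrix},\qquad C_2=\begin{pmatrix}I_m&0\\0&C'\end{pmatrix},\qquad A_2=\begin{pmatrix}*&*\\ *&A'\end{pmatrix}.$$

By (2.5), the matrices

$$\begin{pmatrix}\Delta(s)&-B_2\\C_2&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}sI-A_2&-B_2\\C_2&0\end{pmatrix}$$

differ by a block row operation, and $E$ is the Schur complement in the first. Thus, for $\operatorname{Re}s\ge0$, $E(s)$ loses rank exactly at the unobservable eigenvalues of $(C',A')$.

If $n-j=m$, there are none. If $n-j>m$ and $l>m$, then $C'\ne0$, and $(C',A')$ is observable for almost every $A'$. If $l=m$, then $\det E$ is a nonzero constant times $\det(sI-A')/\det\Delta$. For almost every $A'$, its eigenvalues are simple and avoid both the imaginary axis and the spectrum of $-A_1$. Q. E. D.

## 3. CRITICAL POINTS IN INPUT NORMAL FORM

### 3.1. The manifold of input normal pairs

Poles at infinity are easier to handle in the unit disc. Let $\mathcal H$ be the Hardy space of series $f=\sum_{k\ge0}f[k]z^k$ with square summable coefficients $f[k]\in\mathbf R^m$. Operators on $\mathcal H$ act on matrix functions column by column. The transformation

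$$F(z)=\frac{\sqrt2}{1+z}\,G(s)^T,\qquad s=\frac{1-z}{1+z}, \tag{3.1}$$

is an isometry. It takes $\Sigma_j$ onto the functions $c(I-za)^{-1}b$ with $(c,a,b)$ minimal of order $j$ and $a$ of spectral radius less than one. Here $a=(I-A_1^T)^{-1}(I+A_1^T)$. Models and free zeros will be identified with their transforms.

Let $M_j$ be the set of observable pairs $(c,a)\in\mathbf R^{m\times j}\times\mathbf R^{j\times j}$, with spectral radius less than one, taken modulo similarity. It is a smooth manifold of dimension $jm$. A point of $M_j$ is identified with the subspace

$$K=\{c(I-za)^{-1}x:\ x\in\mathbf R^j\}\subset\mathcal H .$$

These are precisely the $j$-dimensional subspaces invariant under the backward shift. Choosing an orthonormal basis of $K$ gives a *normal pair*,

$$a^Ta+c^Tc=I . \tag{3.2}$$

This corresponds to the input normal condition $A_1+A_1^T+B_1B_1^T=0$. The observability gramian is not required to be diagonal, so no model is excluded.

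The following standard facts will be used; see (Alpay *et al.*, 1994). Complete a normal pair to an orthogonal matrix $\begin{pmatrix}a&\beta\\c&\delta\end{pmatrix}$ and put $\Theta_K=\delta+zc(I-za)^{-1}\beta$. Then $\Theta_K$ is unitary on the unit circle, and

$$K^\perp=\Theta_K\mathcal H,\qquad \det\Theta_K=\pm\det(zI-a)/\det(I-za).$$

The function $\Theta_K$ is unique up to a constant orthogonal right factor, and locally it can be chosen smoothly in $K$. The invariant subspaces containing $K_1$ are the spaces $K=K_1\oplus\Theta_{K_1}K_2$ with $K_2$ invariant, and for these $\Theta_K=\Theta_{K_1}\Theta_{K_2}$.

Let $\Pi_K$ be the orthogonal projection onto $K$. For a normal pair, the best model with columns in $K$ is

$$\Pi_KF=c(I-za)^{-1}b,\qquad b=\sum_{k\ge0}(a^T)^kc^TF[k], \tag{3.3}$$

and its cost is

$$J_F(K)=\|F\|^2-\|\Pi_KF\|^2=\|F\|^2-|b|^2 .$$

The cost $J$ is a strictly convex quadratic in $b$. Consequently the stationary models of order $j$ correspond, with the same index and nullity, to the critical points of $J_F$ on $M_j$ at which $\Pi_KF$ has degree $j$.

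If $K=K_1\oplus\Theta_{K_1}K_2$, then

$$J_F(K)=J_F(K_1)-\|\Pi_{K_2}H\|^2, \tag{3.4}$$

where

$$H=\Theta_{K_1}^{-1}(F-\Pi_{K_1}F),\qquad H[k]=\sum_{i\ge0}\Theta_{K_1}[i]^TF[k+i]. \tag{3.5}$$

### 3.2. Minimal and nonminimal critical points

Let $F_1=c_1(I-za_1)^{-1}b_1$ be minimal, and let $K_1$ be the subspace of $(c_1,a_1)$. Let $\Lambda^T$ be the $l\times l$ inner function of the pair $(b_1^T,a_1^T)$. A matrix function is orthogonal to $\Xi(I-za_1)^{-1}b_1$ for all constant $\Xi$ exactly when it has the form $E'\Lambda$ with columns of $E'$ in $\mathcal H$.

Up to constant orthogonal factors, $\Theta_{K_1}(z)=\Theta_{\rm in}(s)^T$ and $\Lambda(z)=\Theta_{\rm out}(s)^T$. With these choices, (2.4) for a stationary model becomes

$$F-F_1=\Theta_{K_1}\hat E\Lambda,\qquad \hat E(z)=(1+s)E(s)^T/\sqrt2 . \tag{3.6}$$

The next lemma rests on the two-sided divisibility criterion for critical points; compare (Baratchart and Olivi, 1998).

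**Lemma 3.1.** The critical points of $J_F$ on $M_r$ are the spaces $K=K_1\oplus\Theta_{K_1}K_2$, where $F_1$ is a stationary model of some order $j\le r$ and $K_2\in M_{r-j}$ is orthogonal to the columns of $\hat E$. At such a point $\Pi_KF=F_1$.

*Proof.* Take any $K\in M_r$ and put $F_1=\Pi_KF$, so that $K_1\subset K$. The variation $(\dot a,\dot c)=(\beta\Xi,\delta\Xi)$, with $\Xi\in\mathbf R^{m\times r}$, changes $c(I-za)^{-1}$ at the rate $\Theta_K\Xi(I-za)^{-1}$. This is orthogonal to $K$, and is nonzero for $\Xi\neq0$. These variations therefore span the tangent space, which has dimension $rm$. The corresponding derivative of $J_F$ is

$$-2\big\langle\Theta_K^{-1}(F-F_1),\ \Xi(I-za)^{-1}b\big\rangle .$$

Only the reachable part $(a_1,b_1)$ of $(a,b)$ enters here. Hence $K$ is critical if and only if $F-F_1=\Theta_KE'\Lambda$ for some $E'$ with columns in $\mathcal H$.

Since $\Theta_K=\Theta_{K_1}\Theta_{K_2}$, this condition implies the same condition for $K_1$. So $F_1$ is stationary and $\hat E=\Theta_{K_2}E'$. Conversely, if $F_1$ is stationary and $\hat E=\Theta_{K_2}E'$, then $F-F_1=\Theta_KE'\Lambda$ is orthogonal to $K$. Thus $\Pi_KF=F_1$ and $K$ is critical. Q. E. D.

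Let $Z_k(G_1)$ be the number of $k$-element sets of free zeros of $G_1$ that are closed under complex conjugation. In particular $Z_0=1$.

**Lemma 3.2.** For a regular plant, every critical point of $J_F$ on $M_r$ is nondegenerate. A model $G_1\in\mathcal S_j$, $j\le r$, gives rise to exactly $Z_{r-j}(G_1)$ critical points, each of index $\operatorname{ind}G_1+(r-j)m$.

*Proof.* The case $j=r$ is (R1), so let $j<r$. If $\hat E=\Theta_{K_2}E'$, the eigenvalues $w_i$ of $a_2$ are zeros of $\det\Theta_{K_2}$ and hence are free zeros. By (R3), $m=l$ and the $w_i$ are distinct.

The complexification of $K_2$ is then spanned by functions $x_i/(1-w_iz)$, and orthogonality to $\hat E$ means that $x_i^T\hat E(w_i)=0$. A simple zero determines $x_i$ up to scale. Thus the possible $K_2$ correspond bijectively to the self-conjugate sets of $r-j$ free zeros.

By (R3) the spectra of $a_1$ and $a_2$ are disjoint. Spectral splitting then shows that $(K_1,K_2)$ are smooth local coordinates on $M_r$. By (3.4), $J_F(K)=J_F(K_1)-|b_2|^2$, where $b_2$ is given by (3.3) for $K_2$ and $H$. Up to an invertible left factor, the rows of $b_2$ are $x_i^TH(w_i)$. The points $w_i$ and the lines through the $x_i$, real or in conjugate pairs, are local coordinates for $K_2$.

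At the critical point $b_2=0$ and $H=\hat E\Lambda$, so $\det H$ has a simple zero at each $w_i$. Hence $H(w_i)$ has rank $m-1$ and $x_i^TH'(w_i)$ lies outside its row space. The derivative

$$(\dot w_i,\ \dot x_i\bmod x_i)\mapsto \dot w_i\,x_i^TH'(w_i)+\dot x_i^TH(w_i)$$

is therefore bijective. So $(K_1,b_2)$ are also local coordinates, with $b_2\in\mathbf R^{(r-j)\times m}$. The assertion now follows from (R1). Q. E. D.

## 4. BOUNDEDNESS OF THE SET OF CRITICAL POINTS

The set (3.2) is compact. A sequence can therefore leave every compact subset of $M_r$ only if eigenvalues of $a$ approach the unit circle. If $\alpha_1,\dots,\alpha_r$ are these eigenvalues, then

$$\psi(K)=-\log\det(I-a\otimes a)=-\sum_{i,i'}\log|1-\alpha_i\alpha_{i'}|$$

is smooth, proper, and bounded below on $M_r$.

In this section $F$ is any matrix function with $m$ rows whose coefficients decay exponentially. The notation $F_\nu\to F$ means that the coefficients converge and that $|F_\nu[k]|\le C_0q^k$, with $C_0$ and $q<1$ independent of $\nu$. The following theorem identifies the only way in which critical points can escape.

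**Theorem 4.1.** Let $F_\nu\to F$ and $0\le\epsilon_\nu\to0$. Let $K_\nu\in M_r$ be a critical point of $J_{F_\nu}+\epsilon_\nu\psi$. Then along a subsequence one of the following holds.

(1) $K_\nu$ converges in $M_r$ to a critical point of $J_F$.

(2) There is a critical point $K_1^\infty\in M_j$ of $J_F$, with $j<r$, such that $\Pi_{K_\nu}F_\nu\to\Pi_{K_1^\infty}F$ in norm, and $F-\Pi_{K_1^\infty}F$ has rank less than $m$ at some point of the unit circle.

*Proof.* Pass to a subsequence along which normal pairs for $K_\nu$ converge. If the limit has spectral radius less than one, then (1) holds. Otherwise let $j<r$ be the number of its eigenvalues inside the disc.

The index $\nu$ is now suppressed. Write $K=K_1\oplus\Theta_{K_1}K_2$, where $K_1$ is the spectral subspace for the $j$ eigenvalues that stay away from the circle. Along a further subsequence, $K_1\to K_1^\infty$ in $M_j$. Choose $\Theta_{K_1}$ smoothly near $K_1^\infty$.

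A normal pair $(c_2,a_2)$ for $K_2$ carries the remaining eigenvalues. Thus $a_2$ is a contraction with $|\det a_2|\to1$. We may assume that $a_2$ tends to an orthogonal matrix $u$, and then $c_2\to0$. Observability gives $c_2\ne0$.

By (3.5), the coefficients $H[k]$ and their derivatives with respect to $K_1$ are $O(q^k)$ uniformly. Moreover $H\to H^\infty=\Theta_{K_1^\infty}^{-1}(F-\Pi_{K_1^\infty}F)$. Hence

$$b_2=\sum_{k\ge0}(a_2^T)^kc_2^TH[k]$$

and its derivatives with respect to $K_1$ are $O(|c_2|)$.

*Variation of $K_1$.* Hold $K_2$ fixed. The derivative of $\psi$ with respect to $K_1$ is bounded, because the spectral radii of $a_1\otimes a_1$ and $a_1\otimes a_2$ stay away from one. By (3.4) and criticality,

$$dJ_{F_\nu}(K_1)=O(|c_2|^2)+O(\epsilon_\nu).$$

So $K_1^\infty$ is critical for $J_F$. Since $b_2\to0$, the models converge as asserted.

Suppose now that the rank assertion in (2) is false. Then there is a $\sigma>0$ such that $|x^TH^\infty(\zeta)|\ge\sigma|x|$ for all $x\in\mathbf C^m$ and $|\zeta|=1$. Let $v_i$ be an orthonormal eigenbasis of $u$, with eigenvalues $\zeta_i$. Then

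$$v_i^Tb_2=(c_2v_i)^TH^\infty(\zeta_i)+o(|c_2|),$$

and consequently

$$|b_2|\ge(\sigma-o(1))\,|c_2| . \tag{4.1}$$

*Variation of $K_2$.* Hold $K_1$ fixed and replace $(c_2,a_2)$ by $(c_2,e^{-t}a_2)$. This replaces $K_2$ by $e^{-tD}K_2$, where $D=z\,d/dz$. At $t=0$ the projection $\Pi=\Pi_{K_2}$ has derivative

$$\dot\Pi=-(I-\Pi)D\Pi-\Pi D(I-\Pi). \tag{4.2}$$

Therefore

$$\frac{d}{dt}\|\Pi H\|^2=2\langle\Pi H,D\Pi H\rangle-2\langle\Pi DH,\Pi H\rangle . \tag{4.3}$$

Applying (3.3) to $H$ and to $DH$ shows that the last term is $O(|c_2|^2)$. For the first term, (3.2) gives $\sum_{i\ge k}|c_2a_2^ib_2|^2=|a_2^kb_2|^2$, so that

$$\langle\Pi H,D\Pi H\rangle=\sum_{k\ge1}k\,|c_2a_2^kb_2|^2=\sum_{k\ge1}|a_2^kb_2|^2\ge|b_2|^2\sum_{k\ge1}\sigma_{\min}(a_2)^{2k}.$$

The last sum tends to infinity because $a_2\to u$. By (4.1), the derivative (4.3) is eventually positive. The derivative of $J_{F_\nu}$ is then negative.

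Under the same variation, the derivative of $\psi$ is

$$-2\sum\operatorname{Re}\frac{\alpha_i\alpha_{i'}}{1-\alpha_i\alpha_{i'}}+O(1),$$

where the sum runs over pairs of eigenvalues of $a_2$. Each real part is at least $-1/2$, and those with $\alpha_{i'}=\bar\alpha_i$ tend to $+\infty$. So this derivative is also eventually negative. This contradicts the criticality of $K_\nu$. Q. E. D.

Say that $F$ satisfies the *rank condition* if $F-\Pi_{K_1}F$ has rank $m$ on the whole unit circle for every critical point $K_1\in M_j$ of $J_F$ with $j<r$. This excludes alternative (2). By Lemma 3.1, applied in the orders $j<r$, and by (3.6), condition (R2) implies the rank condition.

**Corollary 4.2.** Suppose that $F$ satisfies the rank condition and that all critical points of $J_F$ on $M_r$ are nondegenerate. Then they are finite in number, and

$$\sum_{K\text{ critical}}t^{\operatorname{ind}K}=\sum_i\dim H_i(M_r;\mathbf Z_2)\,t^i+(1+t)h(t),$$

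where $h$ is a polynomial with nonnegative integer coefficients.

*Proof.* Theorem 4.1 with $\epsilon_\nu=0$ shows that the critical set is compact, and hence finite. The same theorem shows that, for small $\epsilon>0$, all critical points of $J_F+\epsilon\psi$ lie near this set. By the implicit function theorem they correspond to its points bijectively, are nondegenerate, and have the same indices. Since $J_F+\epsilon\psi$ is proper and bounded below, the Morse inequalities (Milnor, 1963) apply to it. Q. E. D.

The rank condition can always be enforced by adding outputs.

**Lemma 4.3.** Suppose that the span of the columns of $F$ contains all polynomial vectors of degree less than $r$. Then $F$ satisfies the rank condition, and $\Pi_KF$ has degree $r$ for every $K\in M_r$.

*Proof.* Let $K_1\in M_j$ with $j<r$, and let $p$ be the characteristic polynomial of $a_1$. For each unit vector $e_i$,

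$$\langle pe_i,\ c_1(I-za_1)^{-1}x\rangle=e_i^Tc_1p(a_1)x=0 .$$

So $pe_i$ lies in the column span of $F-\Pi_{K_1}F$. As $p$ has no zero on the circle, the rank there is $m$.

An element of $K\in M_r$ that is orthogonal to the columns of $F$ has its first $r$ coefficients equal to zero, and so vanishes by observability. Thus the matrix $b$ in (3.3) has rank $r$, and the realization is minimal. Q. E. D.

## 5. THE DEGREE OF THE OPTIMAL PROJECTION EQUATIONS

### 5.1. An explicitly solvable start problem

The start problem uses a weighted trace of a projection, as in (Brockett, 1991). The flow used to analyze it is modeled on the energy flow on loop groups (Pressley, 1982).

Choose $\theta_1,\dots,\theta_m\ge0$, no two of which differ by an integer, and choose $T>r-1+\max_i\theta_i$. To each monomial $\mu=z^ke_i$ assign

$$d_\mu=k+\theta_i,\qquad \omega_\mu=\max(T-d_\mu,0).$$

The $d_\mu$ are distinct, and $\omega_\mu>0$ whenever $k<r$. Let $\Omega_0$ be the diagonal operator with entries $\omega_\mu$. Let $F^0$ be the matrix whose columns are $\sqrt{\omega_\mu}\,\mu$ for $\omega_\mu>0$. Then

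$$J_{F^0}(K)=\operatorname{tr}\Omega_0-\operatorname{tr}(\Omega_0\Pi_K).$$

In continuous time, $F^0$ is a weighted bank of Laguerre filters.

For each of the $N$ vectors $\kappa$ of $m$ nonnegative integers with sum $r$, put

$$K_\kappa=\operatorname{span}\{z^ke_i:\ 0\le k<\kappa_i,\ 1\le i\le m\}\in M_r .$$

**Lemma 5.1.** The critical points of $J_{F^0}$ on $M_r$ are exactly the $K_\kappa$. They are nondegenerate, and

$$\operatorname{ind}K_\kappa=\#\{(i',i,k):\ 0\le k<\kappa_i,\ \ \kappa_{i'}+\theta_{i'}<k+\theta_i\}. \tag{5.1}$$

*Proof.* Let $D$ now be the diagonal operator with entries $d_\mu$. The maps $K\mapsto e^{-tD}K$ form a local flow on $M_r$, which sends $(c,a)$ to $(\operatorname{diag}(e^{-t\theta_i})c,\ e^{-t}a)$. Formula (4.2) and the identity $\Pi_{\mu\mu}=\sum_{\mu'}\Pi_{\mu\mu'}^2$ give

$$\frac{d}{dt}J_{F^0}=\sum_{\mu,\mu'}(\omega_\mu-\omega_{\mu'})(d_\mu-d_{\mu'})\,\Pi_{\mu\mu'}^2 .$$

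Every term is nonpositive. At a critical point, therefore, $\Pi_{\mu\mu'}=0$ whenever $\mu\ne\mu'$ and $\omega_\mu>0$. So each monomial of degree less than $r$ either lies in $K$ or is orthogonal to $K$. No nonzero element of $K$ is orthogonal to all these monomials. Hence $K$ is spanned by monomials, and shift invariance gives $K=K_\kappa$.

Near $K_\kappa$, a point $K$ is the graph of a linear map $L:K_\kappa\to K_\kappa^\perp$. The $rm$ entries $L_{\mu'\mu}$ with $\mu=z^ke_i\in K_\kappa$ and $\mu'=z^{\kappa_{i'}}e_{i'}$ are local coordinates. Indeed, in the basis $\{\mu+L\mu\}$ these entries fill $m$ of the rows of $\binom{a}{c}$, the other rows are fixed unit vectors, and all small values of the entries occur.

Expanding the projection onto the graph gives

$$J_{F^0}(K)=J_{F^0}(K_\kappa)+\sum_{\mu\in K_\kappa,\ \mu'\notin K_\kappa}(\omega_\mu-\omega_{\mu'})L_{\mu'\mu}^2+O(|L|^3),$$

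so $K_\kappa$ is critical. The flow multiplies $L_{\mu'\mu}$ by $e^{-t(d_{\mu'}-d_\mu)}$. The linear part of $L_{\mu'\mu}$ can therefore involve only coordinates with the same exponent $d_{\mu'}-d_\mu$. This exponent is nonzero and has the sign of $\omega_\mu-\omega_{\mu'}$.

The Hessian is thus block diagonal, with one block for each exponent. Since the coordinates are themselves among the entries of $L$, each block is definite, with the sign of its exponent. Counting the coordinates with negative exponent gives (5.1). Q. E. D.

Define the Gaussian binomial coefficient

$$g(t)=\sum_\kappa t^{\sum_i(i-1)\kappa_i}=\prod_{i=1}^r\frac{1-t^{m-1+i}}{1-t^i}.$$

Its values at $\pm1$ are $g(1)=N$ and $g(-1)=\chi$, the numbers in (1.1). The Betti numbers in the next lemma go back to the cell decomposition of the space of reachable pairs (Helmke, 1982). A short proof is included for completeness.

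**Lemma 5.2.** For every admissible choice of the $\theta_i$ and $T$,

$$\sum_i\dim H_i(M_r;\mathbf Z_2)\,t^i=\sum_\kappa t^{\operatorname{ind}K_\kappa}=g(t).$$

*Proof.* By Lemmas 4.3 and 5.1, Corollary 4.2 applies to $F^0$. The total mod 2 Betti number of $M_r$ is thus $N-2h(1)$.

Smith's inequality (Bredon, 1972) states that the total mod 2 Betti number of the fixed set of a smooth involution is at most that of the manifold. Apply it successively to the $m$ commuting involutions of $M_r$ induced by changing the sign of one component in $\mathbf R^m$. Their common fixed set consists of the spaces $\bigoplus_iK^{(i)}e_i$. On this set the dimensions of the $K^{(i)}$ are locally constant, and every $\kappa$ occurs. The fixed set therefore has at least $N$ components. Hence $h=0$, which is the first equality.

For the second, take $\theta_i=(i-1)(r+1/m)$. The inequality in (5.1) then holds exactly when $i'<i$, so the index is $\sum_i(i-1)\kappa_i$. Q. E. D.

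### 5.2. The index theorem

**Theorem 5.3.** Let the plant be regular, as almost every plant is when $n\ge r+m-1$. Then $\mathcal S_0,\dots,\mathcal S_r$ are finite, and

$$\sum_{j=0}^r\ \sum_{G_1\in\mathcal S_j}Z_{r-j}(G_1)\,t^{\operatorname{ind}G_1+(r-j)m}=g(t)+(1+t)h(t), \tag{5.2}$$

where $h$ is a polynomial with nonnegative integer coefficients.

(1) If $m<l$, only the terms with $j=r$ occur. In particular,

$$\#\mathcal S_r\ge\binom{r+m-1}{r},\qquad \sum_{G_1\in\mathcal S_r}(-1)^{\operatorname{ind}G_1}=\chi .$$

(2) If $m=l$, then $\mathcal S_r$ contains a model of each index $0,1,\dots,m-1$.

*Proof.* A plant that is regular for $r$ is regular for every smaller order. Finiteness and (5.2) therefore follow from Lemma 3.2, Corollary 4.2, and Lemma 5.2. If $m<l$, models of order less than $r$ have no free zeros, and (1) follows on setting $t=\pm1$. For (2), the terms with $j<r$ have exponent at least $m$, while the coefficients of $1,t,\dots,t^{m-1}$ in $g$ are positive. Q. E. D.

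**Remark 5.3.1.** For $m=l=1$ and $t=-1$, equation (5.2) is the Baratchart–Olivi index theorem for regular rational plants.

**Corollary 5.4.** If $n\ge rm$ and $l\ge rm$, there is a nonempty open set of plants having exactly $N$ stationary models of order $r$.

*Proof.* Take $\theta_i=(i-1)/m$ and $T=r$. Then $F^0$ has $rm$ columns and degree $rm$. Add zero outputs and decoupled stable states to obtain a plant of the required size. By Theorem 4.1 and Lemma 4.3, the critical points for all sufficiently close plants lie near the $K_\kappa$. By Lemma 5.1 there is exactly one near each. The corresponding models have degree $r$, by Lemma 4.3 and continuity. Q. E. D.

## 6. GLOBAL CONVERGENCE OF REAL HOMOTOPIES

### 6.1. A probability-one homotopy with bounded zero set

Let $\Omega$ be a positive definite operator on the polynomial vectors of degree at most $r$, extended by zero to $\mathcal H$. It serves as the random parameter. Define

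$$\rho_\Omega(\lambda,K)=d_K\Big[\lambda J_F(K)-(1-\lambda)\operatorname{tr}\big((\Omega_0+\lambda\Omega)\Pi_K\big)\Big] \tag{6.1}$$

on $[0,1]\times M_r$. In any chart of $M_r$, the equation $\rho_\Omega=0$ is a system of $rm$ real equations in $rm+1$ real unknowns.

Up to a term independent of $K$, the bracket in (6.1) is $J_{F^\lambda}(K)$, where

$$F^\lambda=\Big(\sqrt\lambda\,F\quad\sqrt{1-\lambda}\,F^0\quad\sqrt{\lambda(1-\lambda)}\,F_\Omega\Big)$$

and the columns of $F_\Omega$ are $\Omega^{1/2}\mu$ for the monomials $\mu$ of degree at most $r$. As in (Wang *et al.*, preprint), the homotopy deforms an output weight. The new feature is the bank of Laguerre filters placed in parallel with the plant, whose outputs are switched off as $\lambda\to1$.

**Theorem 6.1.**

(1) For every plant and every $\Omega$, the zeros of $\rho_\Omega$ at $\lambda=0$ are the $N$ points $K_\kappa$. Every zero with $\lambda<1$ gives a stationary model of order $r$ for $F^\lambda$. The zero set over $[0,\lambda_1]$ is compact for each $\lambda_1<1$. If (R2) holds, the whole zero set is compact.

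(2) For every plant and almost every $\Omega$, the Jacobian matrix of $\rho_\Omega$ has full rank at every zero with $\lambda<1$. Along at least $\chi$ of the zero curves issuing from the $K_\kappa$, $\lambda$ tends to one. Along these curves the models $\Pi_KF$ approach the set of stationary models of order at most $r$.

(3) For a regular plant and almost every $\Omega$, these curves have finite length and end at distinct critical points of $J_F$ in $M_r$. If moreover $m<l$, the endpoints give at least $\chi$ distinct real, stable, minimal solutions of the optimal projection equations of order exactly $r$.

*Proof.* For $\lambda<1$ the function $F^\lambda$ satisfies the hypothesis of Lemma 4.3. Under (R2) it also satisfies the rank condition at $\lambda=1$. Statement (1) thus follows from Lemma 5.1, Lemma 4.3, and Theorem 4.1 with $\epsilon_\nu=0$.

Consider transversality next. For a normal pair, let $\mathcal O$ be the matrix with block rows $c,ca,\dots,ca^r$. Then $\operatorname{tr}(\Omega\Pi_K)=\operatorname{tr}(\Omega\mathcal O\mathcal O^T)$. For $0<\lambda<1$, the derivative of (6.1) with respect to $\Omega$ is onto provided that $K\mapsto\mathcal O\mathcal O^T$ is an immersion.

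Suppose that $\dot{\mathcal O}\mathcal O^T+\mathcal O\dot{\mathcal O}^T=0$. Since $\mathcal O$ has full column rank, $\dot{\mathcal O}=\mathcal O\Xi$ for some $\Xi$. After subtracting an infinitesimal similarity, $\dot{\mathcal O}=0$. Then $\dot c=0$ and $ca^k\dot a=0$ for $k<r$, so $\dot a=0$. The map is therefore an immersion.

The parametrized Sard theorem (Chow *et al.*, 1978), applied in countably many charts, now gives full rank on the zero set over $(0,1)$ for almost every $\Omega$. At $\lambda=0$, full rank follows from Lemma 5.1. So the zero set over $[0,1)$ is a one-dimensional manifold with boundary points $(0,K_\kappa)$.

Orient it by requiring that the matrix with the tangent $(\dot\lambda,\dot K)$ as first row, followed by the rows of the Jacobian matrix, have positive determinant. On the zero set, the sign of this determinant does not depend on the chart, because a change of chart transforms both the unknowns and the equations. At $(0,K_\kappa)$ the orientation points toward increasing $\lambda$ exactly when $\operatorname{ind}K_\kappa$ is even. A curve joining two start points therefore joins one of even index to one of odd index.

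By Lemma 5.2, the even start points outnumber the odd ones by $g(-1)=\chi$. Hence at least $\chi$ curves never return to $\lambda=0$. Each of them is a half-open arc, closed in $[0,1)\times M_r$, and so eventually leaves every compact set. By (1), $\lambda\to1$ along it. In both alternatives of Theorem 4.1, the models converge along a subsequence to $\Pi_{K'}F$ for a critical point $K'$ of dimension at most $r$. By Lemma 3.1 this limit is a stationary model. This proves (2).

For a regular plant, the whole zero set is compact, and the zeros at $\lambda=1$ are nondegenerate by Lemma 3.2. It is therefore a compact smooth one-dimensional manifold with boundary. Its arcs have finite length and distinct endpoints. If $m<l$, then (R3) and Lemma 3.2 show that every endpoint gives a model of degree $r$. Q. E. D.

**Remark 6.1.1.** When $\chi>0$, a solution can be found by following a single path. Match each start point of odd index with its own start point of even index, and begin at an unmatched point. Whenever the curve returns to $\lambda=0$, continue from the partner of the point reached. The successor rule is injective and never yields an unmatched point. So no curve is repeated, and the path must approach $\lambda=1$.

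### 6.2. The obstruction for other homotopy maps

The number $\chi$ belongs to the problem, so changing the homotopy map does not change it.

**Theorem 6.2.** Let the plant be regular, with $m<l$. Let $\eta(\lambda,\cdot)$, $0\le\lambda\le1$, be a smooth family of one-forms on $\Sigma_r$ with $\eta(1,\cdot)=dJ$. Suppose that its zero set is compact and that its zeros at $\lambda=0$ are nondegenerate. Then the signs of the Jacobian determinants at these zeros sum to $\chi$. In particular, a single start point is possible only if $m=1$, or $m=2$ and $r$ is even, or $r=1$ and $m$ is odd.

*Proof.* A small perturbation with compact support in $(0,1)\times\Sigma_r$ makes $\eta$ transversal to zero. The orientation argument of Theorem 6.1 shows that the signed counts at $\lambda=0$ and $\lambda=1$ agree. The latter is $\chi$ by Theorem 5.3. The cases listed are those in which $\chi=1$. Q. E. D.

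When the signed count is zero, the number of stationary models is even. Consider then any square system on a Euclidean space whose solutions are nonsingular and correspond bijectively to these models. By invariance of the mod 2 degree, it is not the end of any homotopy with a bounded zero set and a unique nonsingular start point.

### 6.3. A scalar counterexample

The restriction $m<l$ in Theorem 5.3(1) cannot be removed. Take $r=2$ and

$$G(s)=\frac{5s^2-2s+29}{(s+1)^3}.$$

Up to a constant factor, the transform (3.1) is $p(z)=9z^2+12z+8$. Its zeros $(-2\pm2i)/3$ lie in the disc, so the zero model has $Z_2=1$.

On $M_1=(-1,1)$ the criterion is a constant minus $(1-a^2)p(a)^2$. Its derivative is

$$2p(a)(3a-2)(9a^2+14a+6),$$

whose only real zero is the simple zero $a=2/3$. There is thus a single stationary model of order one. Its error is

$$p(z)-\frac{100/9}{1-2z/3}=\frac{-6(z-2/3)^2(z+7/6)}{1-2z/3}.$$

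The double zero belongs to the inner factors in (3.6), and $-7/6$ lies outside the closed disc. So this model has no free zero.

These properties persist for all nearby third-order plants, almost all of which are regular. For the regular ones, (5.2) at $t=-1$ gives

$$\sum_{G_1\in\mathcal S_2}(-1)^{\operatorname{ind}G_1}+1=1 .$$

The stationary models of order two have signed count zero, and the obstruction of Section 6.2 applies. Nonminimal endpoints for square plants are therefore not a defect peculiar to the map (6.1).

## 7. CONCLUSIONS

Boundedness of real homotopies for H² model reduction was traced to a single mechanism. On the manifold of input normal pairs, critical points can escape only if the error of a lower-order stationary model loses rank on the stability boundary. Adding Laguerre outputs excludes this for $\lambda<1$, and for almost every plant with $n\ge r+m-1$ it does not occur at $\lambda=1$.

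The same estimate gave Morse relations for the multivariable problem. For almost every nonsquare plant in this range there are at least $\binom{r+m-1}{r}$ real, stable, minimal solutions. Real arithmetic provably suffices to reach one unless $r$ is odd and $m$ is even. In that case, and for some square plants, the degree is zero, so a guarantee must come from something other than the degree of the full solution set.

It remains open whether the binomial lower bound holds for the minimal solutions of square plants, and what replaces it when $n<r+m-1$.

## REFERENCES

Alpay, D., L. Baratchart and A. Gombani (1994). On the differential structure of matrix-valued rational inner functions. *Oper. Theory Adv. Appl.*, **73**, 30–66.

Baratchart, L. and M. Olivi (1988). Index of critical points in $l^2$-approximation. *Sys. Contr. Lett.*, **10**, 167–174.

Baratchart, L. and M. Olivi (1998). Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. *Constr. Approx.*, **14**, 273–300.

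Baratchart, L., M. Olivi and F. Wielonsky (1992). On a rational approximation problem in the real Hardy space $H_2$. *Theoret. Comput. Sci.*, **94**, 175–197.

Baratchart, L. and F. Wielonsky (1993). Rational approximation in the real Hardy space $H_2$ and Stieltjes integrals: a uniqueness theorem. *Constr. Approx.*, **9**, 1–21.

Bredon, G. E. (1972). *Introduction to Compact Transformation Groups.* Academic Press, New York.

Brockett, R. W. (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.*, **146**, 79–91.

Chow, S. N., J. Mallet-Paret and J. A. Yorke (1978). Finding zeros of maps: homotopy methods that are constructive with probability one. *Math. Comp.*, **32**, 887–899.

Ge, Y., E. G. Collins, Jr., L. T. Watson and L. D. Davis (1994). An input normal form homotopy for the $L^2$ optimal model order reduction problem. *IEEE Trans. Autom. Contr.*, **39**, 1302–1305.

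Helmke, U. (1982). *Zur Topologie des Raumes linearer Kontrollsysteme.* Doctoral thesis, Universität Bremen.

Hyland, D. C. and D. S. Bernstein (1985). The optimal projection equations for model reduction and the relationships among the methods of Wilson, Skelton, and Moore. *IEEE Trans. Autom. Contr.*, **AC-30**, 1201–1211.

Lagauw, S., L. Kayser and B. De Moor (2026). Porteous meets Walsh: counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems. arXiv:2611.00258.

Milnor, J. (1963). *Morse Theory.* Princeton University Press, Princeton, NJ.

Plestenjak, B. and C. Vermeersch (2026). Homotopy for rectangular multiparameter eigenvalue problems. arXiv:2610.15040.

Pressley, A. N. (1982). The energy flow on the loop space of a compact Lie group. *J. London Math. Soc.*, **26**, 557–566.

Van Dooren, P., K. A. Gallivan and P.-A. Absil (2008). $H_2$-optimal approximation of MIMO linear dynamical systems. arXiv:0807.4807.

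Wang, Y., D. S. Bernstein and L. T. Watson (preprint). Convergence theory of probability-one homotopies for model order reduction.

Wilson, D. A. (1970). Optimum solution of model-reduction problem. *Proc. IEE*, **117**, 1161–1165.

Žigić, D., L. T. Watson, E. G. Collins, Jr. and D. S. Bernstein (1993). Homotopy approaches to the $H^2$ reduced order model problem. *J. Math. Systems, Estimation, Control*, **3**, 173–205.
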